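# Weight Decay and Memorization in Deep Classifiers: the Critical Depth is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is expected to lead a wide classifier to a solution of small norm, wherever training starts. We determine the depths at which the loss landscape supports this expectation. We study local minima that fit the data and remain local minima when the network is widened. For ReLU networks of depth three, we prove that each of them has a normalized margin bounded below independently of the sample size, the dimension and the width, and therefore generalizes. This holds for the logistic loss, and for the square loss when no output overshoots its label. From depth four on, no such guarantee exists. On a linearly separable problem with $N$ examples there are exponentially many valleys, at every width, in which the norm is of order $\sqrt N$ times the minimum and the test error is at chance. From depth five on, such memorizing minima can exhibit exact Neural Collapse.

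## 1 Introduction

A deep network has many ways of fitting its training set, and they differ in the product $\rho$ of the Frobenius norms of the layers. Rangamani, Xu, Banburski, Liao and Poggio [1] built an account of square loss training around this quantity. In their picture, weight decay and normalization pull the network toward small $\rho$, hence toward large margin, and the initialization is largely forgotten. They also identified the weak point of the picture. The interpolating networks may form one connected valley [2], but $\rho$ need not be monotone along it [1, Appendix A]. Can a network that has memorized its data stay that way under weight decay, however wide it is?

With one hidden layer the answer is no, because a local minimum that survives the addition of a neuron is global [3]. That argument relies on convexity, which is lost at depth three. We show that its consequence for generalization nevertheless holds at depth three, and that it fails at every greater depth.

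The threshold has a simple explanation. At depth three, a useful feature added to the first layer reaches the output through monotone neurons that are already in place, so it helps at once. At depth four it must also cross a middle layer, and that layer can carry a single number that orders the examples incorrectly.

**Related Work** For one hidden layer, the regularized landscape and its dynamics are studied in [3, 4, 5, 6]. For deep homogeneous networks, gradient flow on exponential-type losses approaches KKT points of the margin problem [7]. These points need not be global or even local optima [8]. Convergence to them under weight decay has been used to explain delayed generalization [9], and experiments show that regularization helps networks forget their initialization [10, 11]. We know of no earlier margin guarantee for the local minima of fully connected networks with two hidden layers on general data. The idea of comparing local minima with a shallower class appears in work on residual networks [12].

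Weight decay creates a local minimum at the origin from depth three on [13], and low-rank local minima in deep linear networks [14]. In both cases a new direction has to be opened in several layers at once. Our construction uses the same effect, but has a scalar output and fits all the data. Spurious minima at every width are also known for an unregularized shallow population loss [15].

Neural Collapse (NC) was discovered in [16] and has been proved for end-to-end training in special settings [17, 18]. Its relevance to generalization is questioned in [1, 19].

**Our Contributions** Call a local minimum *stable* if it survives any widening of the network.

- At depth three, we bound the inverse margin of every stable minimum in the terminal phase by a function of the minimum norm alone (Theorem 1 and Corollary 1).
- At every depth from four on, we show that no such function exists. We construct exponentially many valleys of memorizing networks, each of which traps gradient flow at every width (Theorem 2).
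- We exhibit stable minima of the square loss with equal margins, exact NC and chance-level test error (Theorem 3).

**Outline** Section 2 sets up the problem. Section 3 treats depth three, Section 4 greater depths, and Section 5 Neural Collapse. Section 6 discusses the results. Two standard tools are proved in the appendices.

## 2 Stable Minima of the Regularized Loss

Let $S=\{(x_n,y_n)\}_{n=1}^N$ have $\|x_n\|\le1$ and $y_n=\pm1$, with both labels present. Let $\sigma$ be the ReLU. By homogeneity, a network with nonzero weight matrices $W_1,\dots,W_L$ can be written as

$$h_0=x,\qquad h_k=\sigma(V_kh_{k-1}+b_k)\quad(1\le k<L),\qquad f=\rho\,V_Lh_{L-1}+b_L,$$

where $V_k=W_k/\|W_k\|_F$ and $\rho=\prod_k\|W_k\|_F$. We call $L$ the depth and $\rho$ the norm. Every normalized layer is 1-Lipschitz, so

$$|f(x)-f(x')|\le\rho\,\|V_1(x-x')\|. \tag{1}$$

The margins are $t_n=y_nf(x_n)$. The smallest is $t_{\min}$, and the normalized margin is $\gamma=t_{\min}/\rho$. The objective is

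$$\mathcal L=\frac1N\sum_n\ell(t_n)+\lambda\rho^\kappa,\qquad \ell(t)=(1-t)^2\ \text{ or }\ \ell(t)=\log(1+e^{-t}), \tag{2}$$

with $\lambda,\kappa>0$. Biases are not penalized.

The choice $\kappa=2$ gives the weight-normalized objective of [1]. The choice $\kappa=2/L$ covers ordinary weight decay. Indeed $\frac1L\sum_k\|W_k\|_F^2\ge\rho^{2/L}$, with equality once the layers are rescaled to equal norms. The two objectives therefore have the same local minima up to this rescaling, and a sublevel set for ordinary weight decay lies inside the corresponding sublevel set of $\mathcal L$.

**Definition 1 (Stable minimum)** *A network is a stable minimum if it is a local minimum of $\mathcal L$ and remains one after any number of neurons with zero weights and zero bias are appended to its hidden layers.*

These are the minima that overparametrization cannot remove. As in [1], we consider those that fit the data.

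**Assumption 1 (Terminal phase)** *For the square loss, $\frac12\le t_n\le1$ for all $n$. For the logistic loss, $t_{\min}\ge\log(2N)$.*

The first case includes the symmetric quasi-interpolation of [1], in which every margin equals $1-\epsilon$.

The normalized margin controls the test error. With probability $1-\delta$ over an i.i.d. sample, every network of depth $L$ with $\gamma>0$ satisfies

$$\Pr[yf(x)\le0]\le C_L\,\frac{1/\gamma+\sqrt{\log(1/\delta)}}{\sqrt N}, \tag{3}$$

whatever its width (Appendix B). Below, $C$ denotes an absolute constant.

## 3 Margins at Depth Three

Let $L=3$ and let $a_j$ be the entries of $V_3$. The numbers $\pi_j=a_j^2$ form a probability distribution on the neurons of the second hidden layer. Let $\nu$ be the probability distribution on examples proportional to $-\ell'(t_n)$; the proof shows that it is well defined. Let $\omega_j$ be the $\nu$-mass of the examples on which neuron $j$ has positive preactivation. The *activity* of the layer is $\omega=(\sum_j\pi_j\omega_j^2)^{1/2}$.

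**Theorem 1** *Suppose that a network $f^*$ of depth two and norm $\rho^*$ has all margins at least 1 on $S$. Then, for every $\lambda>0$, every stable minimum of depth three that satisfies Assumption 1 has*

$$\text{(a)}\quad \frac1\gamma\le\frac{2\rho^*}{\omega}\qquad\text{and}\qquad\text{(b)}\quad\frac1\gamma\le\exp(C\rho^{*2}).$$

Part (a) gives a constant-factor guarantee whenever the activity is of order one. Part (b) is unconditional. It holds because a first layer of unit Frobenius norm cannot distinguish enough regions of the input to let the activity become very small.

**Proof** *Stationarity.* Put $\alpha_n=-\ell'(t_n)\ge0$ and $A=\frac1N\sum_n\alpha_n$. Differentiating $\mathcal L$ with respect to $b_3$, and with respect to a common scaling of $\rho$ and $b_3$, gives

$$\sum_n\alpha_ny_n=0,\qquad \frac1N\sum_n\alpha_nt_n=\lambda\kappa\rho^\kappa. \tag{4}$$

Hence $A>0$, and each class has $\nu$-mass $\frac12$.

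Let $\bar t=\sum_n\nu_nt_n$. We claim that $\bar t\le2t_{\min}$. For the square loss this is immediate. For the logistic loss, $\nu_n\le2e^{t_{\min}-t_n}$, so

$$\bar t-t_{\min}\le\sum_n\nu_n\log(2/\nu_n)\le\log(2N)\le t_{\min}.$$

Multiply the incoming weights and bias of neuron $j$ by $c$, and divide $a_j$ by $c$. This preserves $f$, so the derivative of the norm at $c=1$ vanishes. It follows that row $j$ of $V_2$ has length $|a_j|$. Ignoring neurons with $a_j=0$, we can write

$$f=b_3+\rho\sum_j\pi_j\operatorname{sign}(a_j)\,\sigma(u_j),\qquad |u_j(x)-u_j(x')|\le\|V_1(x-x')\|, \tag{5}$$

where $u_j$ is the preactivation of neuron $j$ divided by $|a_j|$.

*Inserting $f^*$.* Write $f^*=b^*+\sum_ic_i\sigma(\langle w_i,x\rangle+\theta_i)$ with $\|w_i\|=1$ and $\sum_i|c_i|\le\rho^*$. Since $f$ is not constant on $S$, some neuron is active on $S$. In fact $\omega>0$, since otherwise $f=b_3$ on the support of $\nu$, contradicting (4). Define the unit vector $v_j=a_j\omega_j/\omega$.

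For each $i$, give a new first-layer neuron the incoming parameters $\sqrt{\varepsilon|c_i|}\,(w_i,\theta_i)$ and the outgoing weights $\operatorname{sign}(c_i)\sqrt{\varepsilon|c_i|}\,v$. Also add $\varepsilon b^*v$ to $b_2$. The effect is to add $\varepsilon f^*(x)v$ to the second-layer preactivations, and to multiply the norm by at most $1+\varepsilon\rho^*$.

Because $\sigma$ is nondecreasing, $a_jv_j\ge0$ and $y_nf^*(x_n)\ge1$, no neuron lowers any margin. This includes neurons at a kink. For small $\varepsilon$, each neuron with $u_j(x_n)>0$ raises $t_n$ by at least $\varepsilon\rho a_jv_j$. Since $\sum_ja_jv_j\omega_j=\omega$, equation (4) shows that $\mathcal L$ changes by at most

$$-\varepsilon A\rho\,\omega+\varepsilon A\bar t\rho^*+O(\varepsilon^2).$$

Stability forces $\rho\omega\le\bar t\rho^*$. Therefore

$$\omega\le2\rho^*\gamma, \tag{6}$$

which is (a).

*Sparse neurons are strongly active.* Let $G_n=\pi\{j:u_j(x_n)>0\}$. Its mean under $\nu$ is $\sum_j\pi_j\omega_j\le\omega$. By (6) and Markov's inequality, $G_n\le8\rho^*\gamma$ outside a set of $\nu$-mass at most $\frac14$.

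Put $m_j=\max(0,\min_nu_j(x_n))$. On $S$ we have $\sigma(u_j)=m_j+\sigma(u_j-m_j)$, and the last term lies in $[0,2]$. Absorb the constants $m_j$ into the output bias in (5), and call the result $b'$. Choose a label $y$ with $yb'\le0$. Let $T$ be the set of examples with that label and with $G_n\le8\rho^*\gamma$. Then $\nu(T)\ge\frac14$.

Set $r=1/(16\rho^*)$ and $J_n=\{j:u_j(x_n)>r\}$. For $n\in T$,

$$\gamma\le\sum_j\pi_j\,\sigma(u_j(x_n)-m_j)\le rG_n+2\pi(J_n)\le\frac\gamma2+2\pi(J_n).$$

Thus $\pi(J_n)\ge\gamma/4$.

*Strongly active neurons cover whole cells.* Partition $T$ into $M$ cells of diameter at most $r$ in the pseudometric $\|V_1(x-x')\|$. The image of the unit ball under $V_1$ has Gaussian width at most $\|V_1\|_F=1$. Sudakov's inequality [20] says that a set of Gaussian width at most 1 is covered by $\exp(C/r^2)$ balls of radius $r/2$. So we may take $M\le\exp(C\rho^{*2})$.

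By (5), every $j\in J_n$ is active on the whole cell of $n$, so $\omega_j$ is at least the mass of that cell. Hence

$$\omega^2=\sum_n\nu_n\sum_{j:\,u_j(x_n)>0}\pi_j\omega_j\ \ge\ \frac\gamma4\sum_{\text{cells }K}\nu(K)^2\ \ge\ \frac{\gamma}{64M}.$$

Comparing with (6) gives

$$1/\gamma\le256\,\rho^{*2}M. \tag{7}$$

Since $\rho^*\ge1$ by (1), this proves (b). ∎

The number $M$ is also at most a covering number of the inputs themselves. For inputs in a $k$-dimensional subspace, (7) therefore gives the polynomial bound $(C\rho^*)^{k+2}$.

Let $\rho_{\min}$ be the infimum of the norm over networks of depth $L$ with all margins at least 1.

**Corollary 1**

*(i) There is a function $F$ such that, for $L\in\{2,3\}$ and any dataset, every stable minimum satisfying Assumption 1 has $1/\gamma\le F(\rho_{\min})$.*

*(ii) Take the logistic loss, $L=3$, and a first layer of width at least $N^2+N$. Let $c\le1/(4N^2)$. On every connected component of $\{\mathcal L<c\}$, the minimum of $\mathcal L$ is attained at a network that obeys the bounds of Theorem 1.*

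**Proof** (i) At depth two, adding $\varepsilon f^*$ directly to the normalized output gives $1/\gamma\le2\rho^*$, as in (6). At depth three it suffices to bound $\rho^*$ in terms of $\rho_{\min}$.

Take a network with margins at least 1 and norm at most $R=2\rho_{\min}$. Let $\Pi$ project onto the right singular vectors of its $V_1$ with singular value above $1/(2R)$. The rank of $\Pi$ is at most $4R^2$. By (1), examples with opposite labels satisfy $\|\Pi(x-x')\|\ge1/R$. So some $4R$-Lipschitz function on the unit ball of the range of $\Pi$, bounded by 2, equals $2y_n$ at each $\Pi x_n$.

These functions form a compact set in the uniform norm. By universal approximation, finitely many networks of depth two approximate all of them to within 1. The largest of their norms bounds $\rho^*$ and depends only on $R$.

(ii) The level $c$ implies Assumption 1. By Lemma 2 in Appendix A, a minimizing sequence in the component can be taken in a compact set, with at most $N^2$ nonzero first-layer neurons. A limit point lies in the component, which is open, and is a local minimum with $N$ spare first-layer neurons. The same lemma reduces $f^*$ to $N$ neurons, so the proof of Theorem 1 applies. ∎

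## 4 Memorization from Depth Four

We now take a problem in which the label is one of the input coordinates:

$$x=(y\,e_0+\xi)/\sqrt2\in\mathbb R^{1+d}.$$

The label $y$ is uniform on $\pm1$. The noise $\xi\perp e_0$ is independent of $y$. It is uniform either on the unit sphere of $\mathbb R^d$ or on its $d$ coordinate vectors.

At any depth, a chain of single neurons computes $f(x)=y$ with norm $\sqrt2$. By Theorem 1 and (3), stable minima of depth three in the terminal phase have test error $O(N^{-1/2})$ on this problem.

Draw $N=4m$ examples, $2m$ from each class, and put

$$\gamma_0=\frac1{4\sqrt N},\qquad\beta=\frac{10^{-7}}N.$$

**Assumption 2 (Nearly orthogonal noise)** *The Gram matrix of $\xi_1,\dots,\xi_N$ is within $\beta$ of the identity in operator norm.*

If $d\ge CN^3$, this holds with probability at least $1-1/N$. For spherical noise the deviation is at most $C\sqrt{N/d}$ with that probability [21, Theorem 5.58]. For coordinate noise it is zero unless two examples share a coordinate.

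**Theorem 2** *Let $L\ge4$ and let Assumption 2 hold. To each of the $\frac12\binom{2m}{m}$ ways of splitting the positive examples into two equal halves there corresponds a set $\mathcal T$ of networks of depth $L$. These sets are pairwise disjoint and have the following properties.*

*(a) For any hidden widths, all at least 2, the networks of $\mathcal T$ with those widths form a union of connected components of $\{\gamma>(1-\beta)\gamma_0\}$. They include an exact interpolant.*

*(b) Every network in $\mathcal T$ has $1/\gamma\ge3\sqrt N$ and test error at least $\frac12-50N/d$.*

*(c) For either loss and all $\lambda<\lambda_0(N,\kappa)$, the set $\mathcal T$ contains a stable minimum. At any such widths it also contains a nonempty open set of initializations from which no continuous path with nonincreasing $\mathcal L$ can leave $\mathcal T$. In particular, gradient flow cannot leave.*

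The networks in $\mathcal T$ place the negative examples between the two halves of the positive class, and then fold this arrangement. The following lemma shows that the first two layers cannot undo the arrangement without losing margin.

Take inputs $x_p,x_q,x_{p'}$ with $d_1=f(x_p)-f(x_q)>0$ and $d_2=f(x_{p'})-f(x_q)>0$. Define

$$g_k=h_k(x_q)-h_k(x_p),\qquad g_k'=h_k(x_{p'})-h_k(x_q),$$

$$\Delta=\|V_1(x_p-x_{p'})\|,\qquad e=\Big\|V_1\Big(x_q-\frac{x_p+x_{p'}}2\Big)\Big\|.$$

The vectors $g_k$ and $g_k'$ are nonzero. Let $\vartheta_k$ be the angle between them. It vanishes when the image of $x_q$ lies on the segment joining the other two images.

**Lemma 1 (Three points)** *Suppose $\vartheta_1,\vartheta_2\le60^\circ$. Then:*

*(i) $\rho\Delta\ge(\sqrt{d_1}+\sqrt{d_2})^2$.*

*(ii) Let $\eta=10^{-3}$. If also $d_1,d_2\ge2\rho\gamma$, $\ 8\gamma\ge(1-\eta)\Delta$ and $e\le\eta\Delta$, then $\vartheta_1,\vartheta_2\le30^\circ$.*

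**Proof** (i) On $\mathbb R^2$ consider the norm $\psi(a,b)=\max(|a|,|b|,|a-b|)$. It is a three-point version of the total variation of the slope used in [22]. Multiplying $a$ and $b$ by two factors in $[0,1]$ does not increase $\psi$.

For vectors put $\Psi(g,g')^2=\sum_j\psi(g_j,g_j')^2$. A ReLU multiplies each difference by a factor in $[0,1]$, so it does not increase $\Psi$. Neither does a matrix of unit Frobenius norm, because each row $w$ satisfies

$$\psi(\langle w,g\rangle,\langle w,g'\rangle)\le\sum_j|w_j|\,\psi(g_j,g_j')\le\|w\|\,\Psi(g,g').$$

Let $\hat g=g_2/\|g_2\|$ and $\hat g'=g_2'/\|g_2'\|$. Since $\vartheta_2\le60^\circ$, the vectors $\hat g$, $\hat g'$ and $\hat g-\hat g'$ have length at most 1. Hence $\Psi(V_3\hat g,V_3\hat g')\le1$. Propagating this bound to the output gives

$$\frac{d_1}{\|g_2\|}+\frac{d_2}{\|g_2'\|}\le\rho. \tag{8}$$

Next let $u,u'$ be the unit vectors along $V_2g_1$ and $V_2g_1'$, and let $\varphi$ be the angle between them. By the Cauchy–Schwarz inequality,

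$$\big(\|V_2g_1\|+\|V_2g_1'\|\big)^2=\langle V_2,\,ug_1^\top+u'g_1'^\top\rangle^2\le\|g_1+g_1'\|^2-2(1-\cos\varphi)\langle g_1,g_1'\rangle. \tag{9}$$

Here $\langle g_1,g_1'\rangle\ge0$. Applying Cauchy–Schwarz to (8) and then using (9), we get

$$\frac{(\sqrt{d_1}+\sqrt{d_2})^2}{\rho}\le\|g_2\|+\|g_2'\|\le\|V_2g_1\|+\|V_2g_1'\|\le\|g_1+g_1'\|\le\Delta. \tag{10}$$

(ii) Now every term of (10) lies in $[(1-\eta)\Delta,\Delta]$. By (8), $\|g_1\|\ge\|V_2g_1\|\ge\|g_2\|\ge2\gamma\ge\Delta/5$, and the same holds for the primed vectors. Moreover $\|g_1\|+\|g_1'\|\le\Delta+2e$. Therefore

$$2\|g_1\|\|g_1'\|(1-\cos\vartheta_1)\le\big((1+2\eta)^2-(1-\eta)^2\big)\Delta^2\le7\eta\Delta^2.$$

This gives $\cos\vartheta_1\ge0.91$, so $\vartheta_1\le30^\circ$.

In (9) we have $\langle g_1,g_1'\rangle\ge\Delta^2/50$. Hence $1-\cos\varphi\le50\eta$, and $\varphi\le18.2^\circ$.

Finally, $g_2=Dz$, where $z=V_2g_1$ and $D$ is diagonal with entries in $[0,1]$. Since $\langle z,Dz\rangle\ge\|Dz\|^2$, the cosine of the angle between $z$ and $g_2$ is at least $\|g_2\|/\|z\|$. By (10), $\|z\|-\|g_2\|\le\eta\Delta$, so this ratio is at least $1-5\eta$. The angle is thus at most $5.8^\circ$, and likewise for $g_2'$. Adding the three angles gives $\vartheta_2\le30^\circ$. ∎

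**Proof of Theorem 2** Let $P,P'$ be the two halves and let $Q$ be the negative class. Define $\mathcal T$ as the set of networks with $\gamma>(1-\beta)\gamma_0$ and with $\vartheta_1,\vartheta_2\le60^\circ$ for every triple in $P\times Q\times P'$.

*An interpolant.* Let $z_n$ equal $-1$ on $P$, $0$ on $Q$ and $1$ on $P'$. By Assumption 2 there is $w\perp e_0$ with $\langle w,x_n\rangle=z_n$ and $\|w\|^2\le N/(1-\beta)$. Before normalization, take

$$h_1=\sigma(\langle w,x\rangle+2),\qquad h_2=\sigma(h_1),\qquad h_3=\big(\sigma(h_2-2),\,\sigma(2-h_2)\big).$$

For $L=4$, output $2(h_{3,1}+h_{3,2})-1$. For $L\ge5$, first pass $h_{3,1}+h_{3,2}$ through a chain of single neurons with unit weights. Call this network $f_0$.

It has $f_0(x_n)=2|z_n|-1=y_n$, and its norm is

$$4\|w\|\le\bar\rho:=\frac{4\sqrt N}{\sqrt{1-\beta}}.$$

Since $1/\bar\rho>(1-\beta)\gamma_0$ and all its angles $\vartheta_1,\vartheta_2$ vanish, $f_0\in\mathcal T$. It stays in $\mathcal T$ when padded with zero neurons.

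*The first layer has no norm to spare.* Take a network in $\mathcal T$ and any perfect matching $(p_i,p_i')_{i\le m}$ of $P$ with $P'$. Lemma 1(i) gives $\Delta_i\ge8\gamma$ for each pair.

Consider the vectors $e_0$, $(\xi_{p_i}\pm\xi_{p_i'})/\sqrt2$ and $\xi_q$ for $q\in Q$. Their Gram matrix has norm at most $1+\beta$, so the squared lengths of their images under $V_1$ sum to at most $1+\beta$. That is,

$$\sum_i\Delta_i^2+R^2\le1+\beta,\qquad R^2:=\|V_1e_0\|^2+\frac12\sum_i\|V_1(\xi_{p_i}+\xi_{p_i'})\|^2+\sum_{q\in Q}\|V_1\xi_q\|^2. \tag{11}$$

Now $m(8\gamma)^2=(\gamma/\gamma_0)^2>(1-\beta)^2$. So (11) implies

$$\gamma\le\sqrt{1+\beta}\,\gamma_0,\qquad R^2+\sum_i\big(\Delta_i^2-(8\gamma)^2\big)\le3\beta\le10^{-7}(8\gamma)^2. \tag{12}$$

*Part (a).* Fix a pair of the matching and any $q\in Q$. We have

$$x_q-\frac{x_p+x_{p'}}2=-\sqrt2\,e_0+\frac{\xi_q}{\sqrt2}-\frac12\cdot\frac{\xi_p+\xi_{p'}}{\sqrt2},$$

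so $e\le2R$. By (12), the hypotheses of Lemma 1(ii) hold. Every pair belongs to some matching, so throughout $\mathcal T$ all the angles are at most $30^\circ$. The angles are continuous where $\gamma>0$. Hence $\mathcal T$ is both open and closed in $\{\gamma>(1-\beta)\gamma_0\}$, which proves (a).

*Disjointness.* Given two different splits, choose $p,p'$ that are separated by the first and not by the second. Choose $p''$ on the other side of the second. Suppose a network lies in both sets, and view its first-layer features from $h_1(x_q)$. The directions of $p$ and $p'$ make an angle of at least $150^\circ$ with each other. Each also makes an angle of at least $150^\circ$ with the direction of $p''$. This is impossible.

*Part (b).* The bound on $\gamma$ is in (12). For a test point $x$ of either class and any $q\in Q$, inequalities (1) and (12) give

$$f(x)\le f(x_q)+\rho\,(2R+\|V_1\xi\|)\le\rho\,(-\gamma/2+\|V_1\xi\|).$$

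Since $\mathbb E\|V_1\xi\|^2\le1/d$, the output is negative except with probability at most $4/(\gamma^2d)\le100N/d$. Half of the test points are positive, so (b) follows.

*Part (c).* We first choose a level $c$.

For the square loss take $c=\lambda\bar\rho^\kappa+\lambda^2$, which exceeds $\mathcal L(f_0)$. If $\mathcal L<c$, then $\rho^\kappa<\bar\rho^\kappa+\lambda$ and $(1-t_n)^2<Nc$.

For the logistic loss put $s=\log(1/\lambda)$ and take $c=\lambda+\lambda(s\bar\rho)^\kappa$, which exceeds $\mathcal L(sf_0)$. If $\mathcal L<c$, then $\rho\le(1+o(1))s\bar\rho$ and $t_{\min}\ge-\log(e^{Nc}-1)=(1-o(1))s$ as $\lambda\to0$.

In both cases $\mathcal L<c$ implies $\gamma\ge(1-o(1))/\bar\rho$, uniformly in the widths. For small $\lambda$ it therefore implies $\gamma>(1-\beta)\gamma_0$ and $t_{\min}\ge\frac12$. By (a), the set $\mathcal U=\mathcal T\cap\{\mathcal L<c\}$ is a nonempty union of components of $\{\mathcal L<c\}$ at every width. No descent path leaves it.

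Take a sequence that minimizes $\mathcal L$ over $\mathcal U$, with all widths allowed. By Lemma 2 we may assume its members are reduced. Adding or deleting zero neurons does not affect membership of $\mathcal U$, so we may place the sequence in a compact set at fixed widths. A limit point belongs to $\mathcal U$ and minimizes $\mathcal L$ over it at every width. Since $\mathcal U$ is open, this point is a stable minimum. ∎

The level computation in part (c), applied to the network $f(x)=y$, shows that global minimizers have $1/\gamma\le2$ for small $\lambda$. By (3) they generalize.

For the logistic loss and small $\lambda$, the minima of part (c) satisfy Assumption 1. Theorem 3 below supplies such minima for the square loss. Thus, for both losses, **the function $F$ of Corollary 1 exists if and only if $L\le3$.**

**Other settings** High dimension is not needed for a bad margin. Take positive points $(\pm s,\mu)$ and a negative point $(0,-\mu)$ in the plane. A linear classifier has $\gamma=\mu$. For $L\ge4$, Lemma 1(i) shows that the network which folds the first coordinate is a local maximum of $\gamma$ at every width, with $\gamma=s/4$. The ratio between the two margins is unbounded.

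For $L=3$ the same argument works when $\mu\le s/2$, with (9) applied to $V_1$. So the margin has spurious local maxima already at depth three, and Theorem 1 is not a disguised convexity statement.

## 5 Neural Collapse

For two classes, NC means that the last-layer features are constant on each class, that the classifier is parallel to the difference of the two class features, and that the decision boundary bisects them. The authors of [1] suggested that NC is independent of generalization, and pointed to training on random labels. We prove a version of this with true labels, on a problem where the optimal network generalizes.

**Theorem 3** *In the setting of Section 4, suppose that the training noise vectors are orthonormal. Take the square loss, $L\ge4$ and sufficiently small $\lambda$. Then $\tau f_0$ is a stable minimum for some $\tau\in(\frac12,1)$. All its margins equal $\tau$, and its test error is at least $\frac12-50N/d$. For $L\ge5$ it exhibits exact Neural Collapse.*

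**Proof** With orthonormal noise, (11) holds with right-hand side 1. Averaging over matchings shows that the mean of $\Delta^2$ over $P\times P'$ is at most $1/m$. By Lemma 1(i), every network in $\mathcal T$ then satisfies

$$\rho\ge\Phi(t):=\Big(m\operatorname*{avg}_{p,q,p'}\big(\sqrt{t_p+t_q}+\sqrt{t_{p'}+t_q}\big)^4\Big)^{1/2}.$$

Hence $\mathcal L\ge H(t):=\frac1N\sum_n(1-t_n)^2+\lambda\Phi(t)^\kappa$ on $\mathcal T$.

The function $\Phi$ is smooth on $[\frac12,\frac32]^N$, so $H$ is strictly convex there for small $\lambda$. Its unique minimizer on this cube is invariant under permutations within $P$, $P'$ and $Q$, and under exchanging $P$ with $P'$. It is therefore constant on each class. On such vectors $\Phi$ depends only on the sum of the two constants, so both equal some $\tau$. This $\tau$ minimizes $(1-\tau)^2+\lambda(4\sqrt N\tau)^\kappa$ over $[\frac12,\frac32]$, and lies in $(\frac12,1)$ for small $\lambda$.

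The network $\tau f_0$ has all margins equal to $\tau$ and has norm $4\sqrt N\tau$, so it attains the lower bound. At every width, all nearby networks lie in $\mathcal T$ and have margins in the cube. Thus $\tau f_0$ is a stable minimum, and Theorem 2(b) bounds its test error.

For $L\ge5$ its last hidden layer has one nonzero neuron. Before normalization this neuron equals 1 on the positive examples and 0 on the negative ones, and the decision threshold is $\frac12$. This is NC. ∎

At $L=4$ the same minimum quasi-interpolates symmetrically, yet its last hidden layer keeps $P$ and $P'$ apart. For networks with biases, equal outputs at a local minimum therefore do not force the features to collapse.

**Predictions** The results have three consequences that can be checked in training.

- If a network of depth three in the terminal phase violates the bounds of Theorem 1, then widening it and applying a suitable arbitrarily small perturbation lowers its objective.
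- A network of depth four or more that starts near the minima of Theorem 2 never generalizes under gradient flow, at any width and after any training time.
- Equal margins, exact NC and stability under widening, even taken together, do not certify better than chance accuracy. The value of $\rho$ does distinguish these minima from the good ones.

## 6 Discussion

The concern raised in [1] is justified: the valley of interpolating networks can hold a classifier far from minimum norm. It can do so arbitrarily badly exactly when the depth is at least four. At those depths, an explanation of why training finds large margins has to use something beyond the landscape, such as the initialization or the noise of the optimizer.

The same paper anticipated that the walls between minima might be low, and walls around very bad minima must be. Let $f$ and $f'$ be interpolants of depth $L\ge3$ with norms $\rho$ and $\rho'$. Run them side by side, as in [3], with output $(1-s)f+sf'$. This path interpolates throughout. With balanced layers its norm satisfies $\rho_s^{2/L}=((1-s)\rho)^{2/L}+(s\rho')^{2/L}$, and Hölder's inequality gives

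$$\rho_s\le\rho\,\big(1+(\rho'/\rho)^{2/(L-2)}\big)^{(L-2)/2}.$$

At depth four, a relative increase of order $N^{-1/2}$ in the norm therefore suffices to escape from $f_0$ among interpolants. Theorem 2 shows that an increase of order $N^{-1}$ is necessary. Gradient flow cannot cross such a wall, but a noisy optimizer might.

**Limitations** Our networks have unpenalized biases, unlike those analyzed in [1]. Our normalization acts on the weights, and normalization by batch statistics is not covered. At depth three, Theorem 1 leaves open the square loss minima in which some margin exceeds 1. We also do not know whether its exponential dependence on $\rho^*$ is necessary, and it gives no bound on training time. Theorem 2 provides open sets of bad initializations, but it does not say how often a standard random initialization reaches them.

## A Reducing the width

The following lemma is a Carathéodory argument; compare [3, 23]. Call a network *reduced* if hidden layer $k$ has at most $N^{L-k}$ nonzero neurons, and every hidden preactivation has minimum at most 0 and maximum at least 0 on $S$.

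**Lemma 2** *Every network with $\gamma>0$ is joined to a reduced network by a continuous path along which the outputs on $S$ are fixed and the norm never exceeds its initial value. At fixed widths, the reduced networks with $\mathcal L\le c$ and $t_{\min}\ge\frac12$ form a compact set in the normalized parameters.*

**Proof** Work from layer $L-1$ down to layer 1. Let neuron $j$ of layer $k$ have incoming weights $w_j$ and outgoing weights $o_j$. The quantity $E=\frac12\sum_j(\|w_j\|^2+\|o_j\|^2)$ starts at 1 and bounds the product of the two Frobenius norms. It suffices to make moves that do not increase $E$.

If $o_j=0$, shrink the neuron to zero. If $w_j=0$, shrink it while moving its constant output into the next bias. Rescale the remaining neurons until $\|w_j\|=\|o_j\|$.

Now multiply all parameters of neuron $j$ by $\sqrt{1+s\delta_j}$. Both $E$ and the next preactivations on $S$ are affine in $s$. At most $N\cdot N^{L-k-1}$ of these preactivations belong to nonzero neurons. If layer $k$ has more nonzero neurons than that, some $\delta\ne0$ leaves all of them fixed. Choose its sign so that $E$ does not increase. Then some $\delta_j$ is negative, and we increase $s$ until a neuron vanishes. Repeat as needed.

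Next work upward through the layers. Raise the bias of any neuron whose preactivation is negative on all of $S$, until its maximum is 0. Lower the bias of any neuron whose preactivation is positive on all of $S$, until its minimum is 0, compensating in the next bias.

In a reduced network the hidden biases are bounded, by induction on the layer. The conditions on $\mathcal L$ and $t_{\min}$ confine $\rho$ to a compact subinterval of $(0,\infty)$. Finally $b_L$ is bounded because $f$ changes sign on $S$. All the defining conditions are closed. ∎

## B Margin and generalization

We derive (3) by reducing to networks without biases. Suppose inductively that $\|h_{k-1}\|\le2^{k-1}$ on the unit ball. A neuron with weights $w$ and a bias larger than $2^{k-1}\|w\|$ in absolute value is always active or always inactive there. Its bias can be brought to that size without changing $f$, by compensating in the next layer. Thus we may assume $\|b_k\|\le2^{k-1}$, and so $\|h_k\|\le2^k$. Since $f$ changes sign, also $|b_L|\le2^{L-1}\rho$.

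Append to layer $k$ a neuron with the constant value $2^k$. Then $f/\rho$ becomes a network without biases on the input $(x,1)$, in which every layer has squared Frobenius norm at most 6.

By [24], ReLU networks without biases, with layer norms at most $M_k$ and inputs of norm at most $B$, have Rademacher complexity $\mathfrak R_N\le CB\sqrt{L/N}\prod_kM_k$. By [25, Theorem 2], with probability $1-\delta$, simultaneously for all $\gamma\in(0,1]$, every member of a class with all training margins at least $\gamma$ has test error at most

$$C\left(\frac{\mathfrak R_N}{\gamma}+\sqrt{\frac{\log\log_2(4/\gamma)+\log(2/\delta)}N}\right).$$

Since $\gamma\le1$ by (1), this gives (3). For the balanced samples of Section 4, apply the same bound to each class separately.
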